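# Near-Optimal Simultaneous Selection of Ordered Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Olszewski and Vohra's simultaneous selection problem, an agent pays for a set of objects and then divides a submodular resource among them. The net payoff is in general hard to approximate. We study the case in which the objects come with a known order, according to how much they reduce the marginal contributions of other objects. This case contains all of Olszewski and Vohra's applications, as well as search for several positions with unequal costs, unequal chances and certain correlated outcomes.

For $n$ ordered objects with arbitrary costs and utilities, a $1-\varepsilon$ share of the optimal net payoff can be obtained in time $n^{O(\varepsilon^{-2}\log n)}$. If the ratio of the highest to the lowest utility is bounded, it can be obtained in polynomial time for each fixed $\varepsilon$. Without that bound, and for a small fixed $\varepsilon$, the Exponential Time Hypothesis rules out polynomial time, and its gap version implies that the exponent $\log n$ is optimal.

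## 1 Introduction

Olszewski and Vohra (2014) study an agent who acquires a set of objects, each at its own cost. She then assigns weights to the objects, subject to a submodular constraint $f$, and receives the weighted sum of their utilities. They call this the *simultaneous selection problem* (SSP). It extends Chade and Smith's (2006) model of a student applying to colleges.

Steepest ascent solves the college problem when all applications cost the same, and it solves the (SSP) when $f$ treats all objects alike. Once the objects differ in both respects, it can earn an arbitrarily small share of the optimum. Olszewski and Vohra give an example, and ask for good approximation algorithms.

Some restriction on $f$ is needed, because the general problem contains maximum independent set. The difficulty is that the payoff is a difference. An algorithm that loses one percent of the gross utility may lose the entire surplus. The known general guarantees therefore deteriorate as margins become thin (see Section 5.1).

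We replace the assumption that objects are alike with the assumption that they are *comparable*: of any two objects, one always crowds out the others at least as much as the second does. A safer college crowds out more than a riskier one, and a longer project more than a shorter one. We call such an $f$ *ordered*. We impose no functional form, no lower bound on margins, and no relation between the order and the utilities or costs.

Assuming that the order is known and $f$ can be evaluated, we prove three results.

1. The net payoff can be approximated within $1-\varepsilon$ in time $n^{O(\varepsilon^{-2}\log n)}$. For a sum of $d$ given ordered functions, each with its own order, the exponent is multiplied by $d$.
2. For one ordered function and utilities within a bounded ratio, there is a polynomial-time approximation scheme. This covers the example on which steepest ascent fails, where the ratio is 5.
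3. For unrestricted utilities, the exponent $\log n$ is nearly optimal under the Exponential Time Hypothesis, and optimal under its gap version.

The algorithms are deterministic. Their exponents are large, so they show what is possible in principle and are not offered as practical procedures.

## 2 Simultaneous selection of ordered objects

Let $N=\{1,\dots,n\}$, $n\ge2$. Let $f$ be a non-decreasing submodular function on the subsets of $N$, with $f(\varnothing)=0$. Object $i$ has utility $w_i>0$ and cost $c_i\ge0$. (Objects of utility zero can be discarded.) Put

$$g(T)=\max\Big\{\sum_{i\in T}w_ix_i:\ x\ge0,\ \sum_{i\in S}x_i\le f(S)\ \ \forall S\subseteq T\Big\}.$$

The (SSP) is to maximize $H(T)=g(T)-\sum_{i\in T}c_i$ over $T\subseteq N$. Denote the maximum by OPT.

Label the objects so that $w_1\ge\dots\ge w_n$. Write

$$T_{<i}=T\cap\{1,\dots,i-1\},\qquad f(i\mid S)=f(S\cup\{i\})-f(S),\qquad y_i(S)=w_if(i\mid S)-c_i.$$

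By Edmonds' (1970) greedy theorem, however ties are broken,

$$H(T)=\sum_{i\in T}y_i(T_{<i}).\tag{1}$$

**Definition** *The function $f$ is ordered if the objects can be given distinct sizes $s_i\in\{1,\dots,n\}$ such that, for distinct $i,j,l\notin S$,*

$$s_i>s_j\quad\Longrightarrow\quad f(l\mid S\cup\{i\})\le f(l\mid S\cup\{j\}).$$

Sizes are purely ordinal, and they are part of the input. Running times count arithmetic operations and evaluations of $f$.

### 2.1 Colleges, inventories and projects

Let $Z_1,\dots,Z_n$ be independent nonnegative random variables with finite means, ranked by first-order stochastic dominance. Let $\phi$ be concave and non-decreasing, with $\phi(0)=0$. Then

$$f(S)=\mathbb E\,\phi\Big(\sum_{i\in S}Z_i\Big)\tag{2}$$

is submodular and ordered, because $\phi(z+Z_l)-\phi(z)$ is non-increasing in $z$.

In particular, let $Z_i$ indicate that application $i$ succeeds, which happens with an arbitrary probability $\alpha_i$. Let $\phi(k)=\delta_1+\dots+\delta_k$, where $\delta_1\ge\delta_2\ge\dots\ge0$. Then $g(T)$ is the expected payoff of an agent who receives $\delta_r$ times the utility of her $r$-th best success.

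The college problem and Olszewski and Vohra's project sequencing problem have $\delta=(1,0,0,\dots)$. Their inventory problem has $\alpha_i=1$ for all $i$. The general case includes hiring for several positions and ordering from unreliable suppliers.

### 2.2 Correlated admissions

Suppose that the $Z_i$ are independent only conditional on a state, such as the applicant's unknown ability. If their ranking is the same in all states, then (2) is still ordered. This holds, for instance, when college $i$ admits whenever ability plus i.i.d. noise exceeds its standard. Ali and Shorrer (2025) study the version with a common score.

If the success probabilities are unrestricted but there are only $d$ states, then $f$ is a sum of $d$ ordered functions.

### 2.3 Fixed-sample search, and overbooking

For $Z_i$ as in Section 2.1, the function $f(S)=\mathbb E\max_{i\in S}Z_i$ is also ordered. With all $w_i=1$, this is Stigler's (1961) search problem with stochastically ranked prizes and unequal search costs.

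Next, suppose that candidate $i$ is worth $b_i\ge 0$ and accepts an offer with probability $\alpha_i$. Each acceptance beyond a target $M$ costs $\lambda$, as in Kehne, Procaccia and Wang (2022). This is the (SSP) with $w_i=1$, $c_i=\lambda\alpha_i$ and the ordered function

$$f(S)=\sum_{i\in S}\alpha_ib_i+\lambda\,\mathbb E\min\Big\{\sum_{i\in S}Z_i,\,M\Big\}.$$

### 2.4 Two lemmas

Write $z^+=\max\{z,0\}$ and $H^+(T)=\sum_{i\in T}y_i(T_{<i})^+$.

**Lemma 1** *From any $T$ one can compute $T'\subseteq T$ with $H(T')\ge H^+(T)$. Moreover, $\max_TH^+(T)=\mathrm{OPT}$, and*

$$\max_i y_i(\varnothing)^+\le\mathrm{OPT}\le\sum_i y_i(\varnothing)^+.$$

**Proof.** Delete all objects whose terms in (1) are negative. By submodularity, the remaining terms do not fall. Since $H^+\ge H$, the two functions have the same maximum. The inequalities follow from $H(\{i\})=y_i(\varnothing)$ and $y_i(S)\le y_i(\varnothing)$. ∎

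The *profile* of a set $A$ is the function

$$\nu_A(s)=|\{i\in A:s_i\ge s\}|.$$

A *cap* is a non-increasing function $U$ from sizes to nonnegative integers. Inequalities between such functions are pointwise.

**Lemma 2** *(a) If $f$ is ordered, $\nu_A\le\nu_B$ and $l\notin A\cup B$, then $f(l\mid A)\ge f(l\mid B)$.*

*(b) Given $X\subseteq N$ and a cap $U$, one can compute a set $B=B(X,U)\subseteq X$ such that $\nu_B\le U$, and $\nu_A\le\nu_B$ for every $A\subseteq X$ with $\nu_A\le U$.*

**Proof.** (a) We have $\nu_{A\setminus B}\le\nu_{B\setminus A}$. So the $r$-th largest object of $A\setminus B$ is smaller than the $r$-th largest object of $B\setminus A$. Make these exchanges one at a time, and then add the rest of $B$. No step raises the marginal contribution of $l$.

(b) Scan $X$ from the largest object down, taking $i$ if fewer than $U(s_i)$ objects have been taken. Let $\chi(s)$ indicate that $X$ contains an object of size $s$. Then $\nu_B(s)=\min\{U(s),\nu_B(s+1)+\chi(s)\}$, and the claim follows by downward induction on $s$. ∎

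## 3 Near-optimal selection for arbitrary utilities

**Theorem 1** *Let $f=f^1+\dots+f^d$, where each $f^a$ is a non-decreasing, submodular, ordered function that can be evaluated and has its own given sizes. For every $\varepsilon\in(0,1)$, a set $T$ with $H(T)\ge(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(d\varepsilon^{-2}\log n)}$.*

The idea is as follows. By (1), the agent can consider objects in the order of utility, and her past choices matter only through their profile. Suppose she underestimates this profile by at most a fraction $\varepsilon$. She can repair the error by discarding a slightly larger fraction of her objects at random. A discarded object takes its cost with it, so the loss is a small fraction of the *net* payoff.

We therefore need a short summary of the profile whose errors do not accumulate. It must also remain accurate when the agent sees it and optimizes against it.

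**Proof.** Let $q=\lceil9/\varepsilon\rceil$. If $n<\max\{q,d\}$, examine all subsets. Otherwise put

$$h=\lceil\log_2n\rceil,\qquad\Delta=24qh,\qquad R=q\Delta.$$

*Step 1: Sampling.* The objects $1,\dots,n$ are accepted or rejected in turn. After an object is accepted, independent coins $0,1,\dots,h$ are tossed for it. Coin 0 shows heads with probability $1-7/q$, and coin $j\ge1$ with probability $2^{-j}$. Let $A$ be the set accepted so far, and $A_j$ the set of its members whose coin $j$ showed heads. The candidate solution will be $A_0$.

Fix one of the $d$ orders, a size $s$, a coin $j$ and a number $k$. Say that a *failure* occurs if $\nu_A(s)$ reaches $k$ and at that moment either

$$j\ge1,\quad k\le2^jR,\quad|\nu_{A_j}(s)-2^{-j}k|>\Delta,$$

or

$$j=0,\quad k>R,\quad\nu_{A_0}(s)>(1-6/q)k.$$

Each object is accepted before its coins are tossed. Hence, under any policy, the tosses of coin $j$ for successive accepted objects of size at least $s$ form an initial segment of an i.i.d. sequence. By Bernstein's inequality, a failure of the first kind has probability at most $2e^{-\Delta^2/(3R)}=2e^{-8h}$. By Hoeffding's inequality, one of the second kind has probability at most $e^{-2R/q^2}=e^{-48h}$.

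There are at most $dn^2(h+1)\le n^4$ possible failures. Thus, under every policy, the number $F$ of failures satisfies

$$\mathbb EF\le2n^{-4}\le n^{-2}.\tag{3}$$

*Step 2: The summary.* Fix one order. Repeated halving of $\{1,\dots,2^h\}$ gives a binary tree of intervals. Keep one copy of this tree for each $j=1,\dots,h$.

When an object enters $A_j$, it marks, in copy $j$, the longest unmarked interval containing its size. Such an interval exists, because sizes are distinct. All ancestors of a marked interval are marked. Let $e_j(s)$ be the number of marked intervals contained in $[s,2^h]$. Since at most $h$ intervals contain both $s-1$ and $s$,

$$\nu_{A_j}(s)-h\le e_j(s)\le\nu_{A_j}(s).\tag{4}$$

Let $\sigma_j$ be the largest $s$ with $e_j(s)\ge R$, or 1 if there is no such $s$. The *pruned tree* consists of the marked intervals that meet $[\sigma_j,2^h]$. It has three properties.

First, it determines $\sigma_j$ and the function $\min\{e_j,R\}$. Indeed, pruning leaves $e_j(s)$ unchanged for $s\ge\sigma_j$, and $e_j(s)\ge R$ for $s<\sigma_j$.

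Second, it can be updated without knowing the rest of the tree. Follow the path from the root toward the new object's size, for as long as the intervals meet $[\sigma_j,2^h]$. If an unmarked interval is found, mark it, recompute $\sigma_j$, which cannot decrease, and prune. Otherwise the new mark lies wholly below $\sigma_j$, and the pruned tree does not change.

Third, it has at most $R+h$ nodes: fewer than $R$ lie wholly above $\sigma_j$, and at most $h+1$ contain $\sigma_j$. It contains the ancestors of its nodes, so it is described by two bits per node, saying which children are present.

The *summary* consists of the $h$ pruned trees and the $R$ largest objects of $A$ (all of $A$, if there are fewer). The number of possible summaries is at most

$$(n+1)^R\,4^{(R+h+1)h}=n^{O(q^2\log n)}.$$

*Step 3: Accuracy.* The summary determines the cap

$$U(s)=\max\Big\{\min\{\nu_A(s),R\},\ \max_{1\le j\le h}2^j\big(\min\{e_j(s),R\}-\Delta\big)\Big\}.$$

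We claim that, as long as no failure has occurred,

$$\nu_{A_0}\le U\le\nu_A.\tag{5}$$

Let $k=\nu_A(s)$. If $k>2^jR$, the term of $U(s)$ with index $j$ is clearly at most $k$. If $k\le2^jR$, it is at most $2^j(\nu_{A_j}(s)-\Delta)\le k$, by (4). This proves the second inequality.

If $k\le R$, then $U(s)\ge k\ge\nu_{A_0}(s)$. If $k>R$, choose $j\in\{1,\dots,h\}$ with $2^{j-1}R<k\le2^jR$. By (4), $\min\{e_j(s),R\}\ge2^{-j}k-\Delta-h$. Therefore

$$U(s)\ge k-2^j(2\Delta+h)\ge k-\frac{2k}{R}\,3\Delta=(1-6/q)k\ge\nu_{A_0}(s),$$

which proves the first inequality.

*Step 4: Dynamic programming.* Let the state consist of the current object $i$ and the $d$ summaries of earlier choices. Let $U^a$ be the cap for order $a$, and let $B^a=B(\{1,\dots,i-1\},U^a)$ in that order. Rejecting $i$ earns nothing, and accepting it earns

$$v_i=\Big(w_i\sum_{a=1}^df^a(i\mid B^a)-c_i\Big)^+.$$

This is a Markov decision problem with $n^{O(dq^2\log n)}$ states. Each decision has at most $2^{h+1}\le4n$ outcomes. Compute an optimal policy by backward induction.

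If no failure has occurred, (5) and Lemma 2(b) give $\nu_{A_0}\le\nu_{B^a}\le\nu_A$ in order $a$. So, by Lemma 2(a),

$$y_i(A)^+\le v_i\le y_i(A_0)^+,\tag{6}$$

where $A$ and $A_0$ are taken just before $i$ is considered. In the absence of failures, the policy that accepts exactly the members of an optimal set therefore earns at least OPT. By (3), the optimal policy earns at least $(1-n^{-2})\mathrm{OPT}$ in expectation.

Now run the optimal policy. Put $Y=\sum_iy_i(\varnothing)^+$, so that $Y\le n\,\mathrm{OPT}$, and let

$$\Phi=\sum_{i\in A_0}v_i-YF.$$

If $F=0$, then $\Phi\le H^+(A_0)$ by (6). If $F\ge1$, then $\Phi\le0$, because $v_i\le y_i(\varnothing)^+$. So $H^+(A_0)\ge\Phi$ always. Since $v_i$ is determined before the coins of $i$ are tossed,

$$\mathbb E\Phi\ge(1-7/q)(1-n^{-2})\mathrm{OPT}-\mathrm{OPT}/n\ge(1-9/q)\mathrm{OPT}.$$

*Step 5: Removing the randomness.* The expectation of $\Phi$ given any history can be computed within the time bound. For the sum of the $v_i$, use backward induction over states. For the probability of each possible failure, do the same with the two integers $\nu_A(s)$ and $\nu_{A_j}(s)$ appended to the state.

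After each acceptance, choose the outcome of the coins that maximizes this conditional expectation. At the end, $H^+(A_0)\ge(1-\varepsilon)\mathrm{OPT}$. Lemma 1 completes the proof. ∎

**Remark** (a) Dynamic programming over approximate profiles is a familiar source of quasi-polynomial schemes; see Bansal, Chakrabarti, Epstein and Schieber (2006).

(b) The ingredients of the summary come from data structures. The marking rule is the digital search tree of Coffman and Eve (1970), and (4) is the error bound of the q-digest of Shrivastava et al. (2004). Gupta, Singhal and Wu (2024) use the fact that the shape of such a tree takes few bits. Sampling at geometric rates is used by Gupta and Zane (2003), and the robustness of sampling to adaptive choices is studied by Ben-Eliezer and Yogev (2020).

## 4 Polynomial time for utilities within a bounded ratio

**Theorem 2** *Let $f$ be ordered, with given sizes, and let $W=w_1/w_n$. For every $\varepsilon\in(0,1)$, a set $T$ with $H(T)\ge(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(\varepsilon^{-3}\log 2W)}$.*

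For bounded $W$, this is a polynomial-time approximation scheme. The problems of Section 2.3 have $W=1$.

When $W$ and $\varepsilon$ are fixed, a good solution is described by $O(\log n)$ size thresholds. There are too many ways to choose them. However, each threshold is responsible for a part of the payoff, and these parts *can* be guessed. Raising one threshold can only hurt the parts belonging to the others. So we start all thresholds at zero, and raise one whenever its part falls short.

**Proof.** Let $q=\lceil3/\varepsilon\rceil$. By Lemma 1, we can recognize the case $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$.

*Step 1: Classes.* Round each $w_i$ down to a number of the form $w_n(1+1/q)^k$, and reduce $c_i$ in the same proportion. This multiplies each $y_i$ by a factor in $[1-1/q,1]$, and so changes $H^+$ by at most such a factor. By Lemma 1, it suffices to obtain a $(1-1/q)^2$ share of the optimum of the rounded problem. We work with that problem from now on.

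The objects fall into $O(q\log2W)$ classes of equal utility. Relabel the objects within each class so that larger ones come first. This does not change $H$.

*Step 2: Thresholds.* Let $K_0=0$ and $K_{l+1}=K_l+\lfloor K_l/q\rfloor+1$. Take the least $L$ with $K_{L+1}>n$, so $L=O(q\log n)$. For each class $C$ and $l=1,\dots,L$, introduce a threshold $\tau_{C,l}\in\{0,\dots,n\}$. There are $D=O(q^2\log2W\log n)$ thresholds.

Given $\tau$, let $\lambda_C(s)$ be the largest $l$ with $\tau_{C,l}\ge s$, or 0 if there is none. Then $U_C(s)=K_{\lambda_C(s)}$ is a cap. Put

$$B_i=\bigcup_CB(C_{<i},U_C),\qquad v_i(\tau)=y_i(B_i)^+.$$

The *window* $(C,l)$ consists of the objects $i\in C$ with $\lambda_C(s_i)=l$. Let $V_{C,l}(\tau)$ be the sum of the $K_{l+1}-K_l$ highest values $v_i(\tau)$ in this window, or of all of them if there are fewer. Let $V(\tau)=\sum_{C,l}V_{C,l}(\tau)$.

Lowering thresholds lowers the caps, and so weakly raises every $v_i$, by Lemma 2. Lowering thresholds other than $\tau_{C,l}$ can only enlarge the window $(C,l)$. Hence

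$$\tau\le\tau'\ \text{ and }\ \tau_{C,l}=\tau'_{C,l}\quad\Longrightarrow\quad V_{C,l}(\tau)\ge V_{C,l}(\tau').\tag{7}$$

*Step 3: Every $\tau$ yields a set $T$ with $H^+(T)\ge(1-1/q)V(\tau)$.* Let $A$ be the set of objects counted in $V(\tau)$. Those in $C$ of size at least $s$ lie in windows with $1\le l\le\lambda_C(s)$. So

$$\nu_{A\cap C}(s)\le K_{\lambda_C(s)+1}-1=U_C(s)+\lfloor U_C(s)/q\rfloor.$$

Rank each $A\cap C$ from the largest object down, and delete the objects whose rank equals $r$ modulo $q$. For some $r$, this removes at most $V(\tau)/q$ in value. Let $T$ be what remains.

Of the $k$ largest objects of $A\cap C$, at most $k-\lfloor k/q\rfloor$ remain. This number is non-decreasing in $k$, and so $\nu_{T\cap C}\le U_C$. Applying Lemma 2(b) to each class and summing gives $\nu_{T_{<i}}\le\nu_{B_i}$. Thus $y_i(T_{<i})^+\ge v_i(\tau)$, as required.

*Step 4: Some $\tau^*$ has $V(\tau^*)\ge\mathrm{OPT}$.* Let $T^*$ be optimal. Let $\tau^*_{C,l}$ be the size of the $K_l$-th largest object of $T^*\cap C$, or 0 if there is no such object. Then $U_C\le\nu_{T^*\cap C}$. The members of $T^*\cap C$ in the window $(C,l)$ are those with ranks $K_l,\dots,K_{l+1}-1$.

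It remains to show that $v_i(\tau^*)\ge y_i(T^*_{<i})^+$. For this it suffices that

$$\nu_{B_i\cap C}\le\nu_{T^*_{<i}\cap C}\quad\text{for every class }C.$$

For classes before that of $i$, this follows from the bound on $U_C$. For later classes, both sets are empty. In the class of $i$, the predecessors of $i$ are exactly the objects larger than $i$. So the bound on $U_C$ gives the inequality for $s>s_i$, and both sides are constant for $s\le s_i+1$.

*Step 5: Finding thresholds.* By Lemma 1, one of $O(\log n)$ trial values of $\eta$ satisfies

$$\frac{\mathrm{OPT}}{2qD}<\eta\le\frac{\mathrm{OPT}}{qD}.$$

Put $z_{C,l}=\lfloor V_{C,l}(\tau^*)/\eta\rfloor$. Step 3 gives $V(\tau^*)\le2\,\mathrm{OPT}$, so these $D$ nonnegative integers sum to at most $4qD$. There are at most $2^{(4q+1)D}=n^{O(q^3\log2W)}$ such vectors, and we try them all.

For each trial, start from $\tau=0$. While $V_{C,l}(\tau)<\eta z_{C,l}$ for some $(C,l)$, raise $\tau_{C,l}$ by one. Abandon the trial if a threshold exceeds $n$.

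In the correct trial, $\tau\le\tau^*$ throughout, because by (7) a threshold that has reached its value in $\tau^*$ is never raised. So the process stops after at most $nD$ steps, with

$$V(\tau)\ge\eta\sum z_{C,l}\ge V(\tau^*)-D\eta\ge(1-1/q)\mathrm{OPT}.$$

Apply Step 3 and Lemma 1 to every completed trial, and return the best set. ∎

**Remark** Guessing a vector of rounded payoffs follows Chekuri and Khanna (2005), and grouping by rank follows Karmarkar and Karp (1982). The ascent in Step 5 is a monotone iteration of the kind used in power control by Yates (1995).

## 5 Hardness for arbitrary utilities

For $\gamma\in(0,1)$, the *gap problem* is to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\gamma)m$ clauses can be satisfied. The Exponential Time Hypothesis (ETH) says that 3-SAT has no subexponential algorithm. Together with the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the quasi-linear PCP theorem of Dinur (2007), it implies the following: for some $\gamma$, the gap problem cannot be solved in time $2^{O(m^{1-\delta})}$ for any $\delta>0$. Gap-ETH says that, for some $\gamma$, it cannot be solved in time $2^{o(m)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

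**Theorem 3** *Consider instances with one ordered function and given sizes, in which all numbers have polynomially many bits and $f$ can be evaluated in polynomial time.*

*(a) Under ETH, there is an $\varepsilon_0>0$ such that no algorithm guarantees $(1-\varepsilon_0)\mathrm{OPT}$ in time $n^{O((\log n)^{1-\delta})}$ for any $\delta>0$.*

*(b) Under Gap-ETH, there is an $\varepsilon_0>0$ such that no algorithm guarantees it in time $n^{o(\log n)}$.*

Widely spread utilities make the labels $1,\dots,n$ act like dates. A penalty can be prohibitive for all objects up to a given date and negligible afterward. We first make this precise.

Let objects have sizes, and profits $\pi_i\in(0,1]$. A *test* is an inequality $\sum_{i\in S}a_i>r$ with nonnegative rational coefficients, where $a_i$ is non-decreasing in $s_i$. A *rule* is a nonempty list of tests together with a date $t\in N$. A set $T$ *breaks* the rule if $T\cap\{1,\dots,t\}$ satisfies all its tests. It is *valid* if it breaks no rule. Write $\pi(T)=\sum_{i\in T}\pi_i$.

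**Lemma 3** *From a system of rules, one can construct in polynomial time an ordered (SSP) in which $\pi(T)-1\le H(T)\le\pi(T)$ for valid $T$, and $H(T)\le0$ for all other $T$.*

**Proof.** Scale the tests to have integer coefficients. To each rule assign the product of $(\sum_{i\in S}a_i-r)^+$ over its tests. Let $\Pi_t(S)$ be the sum of these products over the rules with date $t$. It is non-decreasing and vanishes on $\varnothing$.

Adding an object $l$ changes a product $\prod_k\psi_k(z_k)$, where $\psi_k(z)=(z-r_k)^+$, by

$$\sum_k\big[\psi_k(z_k+a_{kl})-\psi_k(z_k)\big]\prod_{k'<k}\psi_{k'}(z_{k'}+a_{k'l})\prod_{k'>k}\psi_{k'}(z_{k'}).$$

Every factor is nonnegative and non-decreasing in $z$. So this increment weakly rises when an object is added to $S$, or replaced by a larger one. Hence $-\Pi_t$ is submodular and ordered.

Let $\Gamma=n(1+\sum_t\Pi_t(N))$, $\Pi=n\sum_t\Gamma^t\Pi_t$ and $Z=\Pi(N)+\Gamma^n$. Define

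$$f(S)=Z|S|-\Pi(S),\qquad w_i=\Gamma^{-i},\qquad c_i=w_iZ-\pi_i\ge0.$$

Then $f$ is non-decreasing, submodular and ordered. By (1),

$$H(T)=\pi(T)-n\sum_t\sum_{i\in T}\Gamma^{t-i}\,\Pi_t(i\mid T_{<i}).$$

If $T$ breaks a rule with date $t$, the terms with this $t$ and $i\le t$ sum to at least 1. Then $H(T)\le\pi(T)-n\le0$. If $T$ is valid, all terms with $i\le t$ vanish, and the amount subtracted is at most $n\Gamma^{-1}\sum_t\Pi_t(N)<1$. ∎

The reduction has $b\approx\sqrt m$ stages. In each, the agent declares how to satisfy $b$ clauses by choosing among *key* blocks. The rules then make her record this declaration in two *registers*. At the end, the records are checked for consistency.

**Proof of Theorem 3.** By repeating clauses, and dividing $\gamma$ by 4, assume that $m=b^2$. Split the clauses into groups $v=1,\dots,b$ of $b$ clauses each.

A *label* $u\in\{1,\dots,M\}$ of a group, where $M=3^b$, picks one literal from each of its clauses. Two pairs $(v,u)$ and $(v',u')$, possibly equal, *conflict* if together they pick a literal and its negation. If the formula is satisfiable, all groups can be labeled without conflict. In the negative case of the gap problem, at most $(1-\gamma)b$ groups can.

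Let $h=16b$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-2b}<1/M$ of $\{0,1\}^h$. So we can greedily find $M$ words at pairwise distances at least $h/4$. Representing a word $\omega$ by the set $\{2k-\omega_k:1\le k\le h\}$ gives sets $A_1,\dots,A_M\subseteq\{1,\dots,2h\}$ with

$$|A_u|=h,\qquad|A_u\cap A_{u'}|\le3h/4\quad\text{for }u\ne u'.$$

*Objects.* Let $\rho=\lceil288/\gamma\rceil$, $\theta=3/\rho\le\gamma/96$ and $k_p=b\rho^{2h+p}$. Group $v$ has three parts: a key and the registers $p=2v-1$ and $p=2v$.

- The key has blocks $P(v,\beta)$ for $\beta=1,\dots,2h$. Block $P(v,\beta)$ has $\rho^\beta$ objects, which share a profit of $1/h$ equally.
- Register $p$ has blocks $Q(p,u)$ for $u=1,\dots,M$. Each has $k_p$ objects, which share a profit of 1 equally.

Each block occupies consecutive dates and consecutive sizes. The groups arrive in the order $1,\dots,b$, each with its key first. Blocks arrive by increasing $u$ in odd registers, and by decreasing $u$ in even ones.

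From the largest size to the smallest, we place the keys of groups $b,b-1,\dots,1$, and then the registers $1,\dots,2b$. Within a key, size decreases with $\beta$. Within a register, size increases with the date.

*Rules.* Let $\#_X(S)$ be the number of objects in $S$ that are at least as large as the smallest object of $X$. Define

$$\mathrm{in}_{v,u}=\frac1h\sum_{\beta\in A_u}\frac{\#_{P(v,\beta)}}{\rho^\beta},\qquad
\mathrm{out}_{v,u}=\frac1h\sum_{\beta\notin A_u}\frac{\#_{P(v,\beta)}}{\rho^\beta},$$

$$\mu_{p,u}=\frac{\#_{Q(p,u)}}{k_p},\qquad\mu_p=\frac{\#_{\text{register }p}}{k_p}.$$

Each is additive, with coefficients non-decreasing in size, so each may appear in a test. The rules forbid the following events.

1. At the last date of group $v$: $\mathrm{out}_{v,u}>\theta$ for all $u$.
2. At the date just before $Q(p,u)$ arrives, where $p$ belongs to group $v$: both $\mathrm{in}_{v,u}>7/8$ and $\mu_p>\theta$.
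3. At date $n$, for a register $p$: $\mu_p>1+\theta$.
4. At date $n$, for conflicting $(v,u)$ and $(v',u')$: all of $\mu_{2v-1,u}$, $\mu_{2v,u}$, $\mu_{2v'-1,u'}$ and $\mu_{2v',u'}$ exceed $1/2$.

We have $n=2^{\Theta(b)}$, and the construction takes time $2^{O(b)}$.

*Case 1: The formula is satisfiable.* Take labels $u_v$ without conflict. For each $v$, select the blocks $P(v,\beta)$ with $\beta\in A_{u_v}$, and the block $Q(p,u_v)$ in both registers. The profit is $3b$.

Until the end of group $v$, no larger key has arrived. So the objects larger than those of $P(v,\beta)$ add at most $1/(\rho-1)\le\theta$ to $\#_{P(v,\beta)}/\rho^\beta$. Hence $\mathrm{out}_{v,u_v}\le\theta$, and $\mathrm{in}_{v,u}\le3/4+\theta\le7/8$ for $u\ne u_v$. This verifies rule 1, and rule 2 for $u\ne u_v$.

The number of selected objects larger than those of register $p$ is at most

$$2k_0+\sum_{1\le p'<p}k_{p'}\le3k_{p-1}=\theta k_p.$$

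This verifies rule 3, and rule 2 for $u=u_v$.

In any conflict, one of the two pairs has $u\ne u_v$. In one of the two registers of that group, $Q(p,u_v)$ lies below $Q(p,u)$ in size, so $\mu_{p,u}\le\theta$. This verifies rule 4. By Lemma 3, $\mathrm{OPT}\ge3b-1$.

*Case 2: At most $(1-\gamma)m$ clauses can be satisfied.* Let $T$ be valid. By rule 1, each group has a label $u_v$ such that the profit from its key blocks outside $A_{u_v}$ is at most $\theta$. So its key yields at most $1+\theta$. By rule 3, the same bound holds for each register.

Call a group *full* if each of its three parts yields at least $15/16$. Once the key of a full group has arrived, $\mathrm{in}_{v,u_v}\ge15/16-\theta>7/8$. By rule 2, each of its registers $p$ yields at most $\theta$ before $Q(p,u_v)$ arrives. Since sizes in a register increase with the date,

$$\mu_{p,u_v}(T)\ge15/16-\theta>1/2.$$

By rule 4, the labels of full groups do not conflict. So at least $\gamma b$ groups are not full, and

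$$\pi(T)\le3b(1+\theta)-\gamma b/16\le3b-\gamma b/32.$$

By Lemma 3, $\mathrm{OPT}\le3b-\gamma b/32$.

For $\varepsilon_0=\gamma/100$ and large $b$, a $(1-\varepsilon_0)$-approximation distinguishes the two cases. Since $\log n=\Theta(\sqrt m)$, the running times in (a) and (b) are $2^{O(m^{1-\delta/2})}$ and $2^{o(m)}$, respectively. This contradicts the respective hypothesis. ∎

### 5.1 Other approximation bounds

For general $f$, take a graph without isolated vertices and let $f(S)$ count the edges that meet $S$. With $w_i=1$ and $c_i=\deg(i)-1$, OPT is the independence number. General guarantees therefore depend on margins. Feige, Immorlica, Mirrokni and Nazerzadeh (2009) give such guarantees, and the method of Sviridenko, Vondrák and Ward (2017) obtains, up to a small error, $(1-1/e)g(T^*)-\sum_{i\in T^*}c_i$. This can be negative when OPT is positive.

For the college problem with unequal costs, Agnetis, Leus, Perneel and Salvadori (2025) give a pseudopolynomial dynamic program, which relies on the product form of $f$. They also prove NP-hardness on instances with equal utilities. So Theorem 2 cannot be made exact unless P = NP.

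Kehne, Procaccia and Wang (2022) obtain a constant-factor guarantee for the overbooking problem of Section 2.3. Segev and Singla (2021) and Liu (2026) give approximation schemes for the expected best prize and for the expected sum of the best $k$ prizes, under constraints. Aleman Espinosa, Ibrahimpur and Swamy (2026) give schemes for additive rewards under norm budgets. These schemes measure error relative to the gross reward, whereas Theorems 1 and 2 measure it relative to the surplus.

The instances in Theorem 3 have exponentially spread utilities, and we do not claim that they have the form (2). We leave open whether that form admits a polynomial-time scheme for all utilities, and whether every ordered function admits a constant-factor approximation in polynomial time.
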